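# Greedy Risk Minimization: A Counterexample and a Corrected Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking may need several documents before its worst-served users are any better off, but a greedy re-ranker judges documents one at a time. Takehi, Diaz and Sakai state that their greedy re-ranker, VRisker, obtains a $(1-1/e)$ fraction of the optimal risk reduction for every modular base metric. **This theorem is false, so we cannot give a simpler proof of it at full strength.** At their default parameters, three intents with binary relevance suffice to make VRisker remove no risk, while the optimum removes 30%. The statement holds for all instances with risk level $\beta$ and ranking length $k$ exactly when $\beta=1$ or $k=1$.

We give a short proof of a corrected theorem. Let $p_{\min}$ be the smallest intent probability and $\theta=1-(1-\beta)/p_{\min}$. If $\theta>0$, VRisker achieves the factor $1-e^{-\theta}$, and the factor $\theta$ with oracle targets. For equiprobable intents, the condition $\theta>0$ is necessary. Finally, a different algorithm attains the claimed inequality for every $\beta$, in polynomial time when the number of intents is fixed. Without that restriction, no positive factor is attainable in polynomial time unless P = NP.

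## 1 Introduction

Serving one neglected intent does not help the other neglected intents. Suppose that "jaguar" can mean a car, an animal or a guitar, and that each document covers one meaning. Whichever document is shown first, two meanings remain unserved. A measure of the worst outcomes therefore records no progress, although three well-chosen documents would serve everyone.

Takehi, Diaz and Sakai [11] measure such outcomes with VRisk, the average loss over the worst $\beta$-fraction of intents. They optimize it with the greedy algorithm VRisker. Their main theorem promises at least $1-1/e$ of the best possible risk reduction. The situation above turns into a counterexample to this theorem (Table 1).

We therefore ask what can be proved instead. VRisk is a weighted average of losses, with weights chosen by an adversary. If the adversary must put some weight on every intent, then every improvement is recorded, and the classical greedy argument goes through in one chain of inequalities. If the adversary can ignore an intent, greedy can fail completely.

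This paper makes the following contributions:

- We refute both approximation theorems of [11] and locate the incorrect step in the proof of the main one.
- We prove a corrected guarantee for VRisker from first principles. For equiprobable intents, it covers exactly the risk levels at which a positive guarantee exists.
- We recover the claimed inequality at every risk level with a different algorithm, and show that its running time cannot be made polynomial in the number of intents unless P = NP.

## 2 Related Work

### 2.1 Greedy Guarantees

The factor $1-1/e$ for monotone submodular maximization is due to Nemhauser, Wolsey and Fisher [7]. Their result already covers VRisker at $\beta=1$. Das and Kempe [2] obtain $1-e^{-\gamma}$ for functions with submodularity ratio $\gamma$; see also Bian et al. [1]. The recurrence in our proof is theirs. What we add is the bound $\theta$ for VRisk and the examples showing where it is sharp.

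### 2.2 Robust and Risk-Averse Selection

Greedy is known to perform arbitrarily badly on a minimum of several objectives [5, 8, 12]. Xu, Zhang and Nguyen [14] describe how ties among the weakest categories stall it. Our examples adapt these known mechanisms, including the use of items with a tiny value for every objective, to the targets and tie-breaking rule of [11].

Krause et al. [5] prove inapproximability for the minimum of submodular functions by a covering reduction. Maehara [6] proves inapproximability for their Conditional Value at Risk (CVaR). Our hardness result is a variant of these for binary relevance and oracle targets.

Positive results for CVaR allow a distribution over sets [13] or an additive error [15]. In particular, Zhou and Tokekar [15] hold the CVaR threshold fixed during each greedy run, which VRisker does not do. Our approximation scheme applies the standard trimming technique for dynamic programs and approximate Pareto sets [3, 9]. Kasperski and Zieliński [4] give related schemes for ordered weighted averages of costs with a constant number of scenarios.

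## 3 Problem Formulation

### 3.1 Preliminaries

Fix a query with $m$ intents, a set $\mathcal D$ of $n$ documents, and a length $1\le k\le n$. Intent $c$ has probability $p_c>0$ and target $T_c\ge0$. Intents of probability zero play no role and are discarded. A *modular* base metric and its loss have the form

$$V_c(R)=\sum_{d\in R}v_c(d),\qquad \ell_c(R)=[T_c-V_c(R)]_+,$$

where $v_c(d)\ge0$. For *average relevance*, $v_c(d)=\mathrm{rel}(d\mid c)/k$. The *oracle target* is $T_c=\max_{|R|=k}V_c(R)$. These two choices are the defaults in [11].

Dropping the subscript $c$ denotes a vector indexed by intents. Inequalities and minima between vectors are taken coordinatewise.

### 3.2 VRisk and VRisker

For $\beta\in(0,1]$, the Rockafellar–Uryasev formula [10] for CVaR is

$$\rho(x)=\min_{\zeta\in\mathbb R}\Big(\zeta+\frac1\beta\sum_c p_c[x_c-\zeta]_+\Big).\tag{1}$$

The VRisk of $R$ is $\rho(\ell(R))$. Its *risk reduction* is

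$$\Phi(R)=\rho(T)-\rho(\ell(R)).$$

VRisker starts from $R_0=\varnothing$. It obtains $R_{t+1}$ by adding a document $d\notin R_t$ that maximizes $\Phi(R_t\cup\{d\})$. Ties go to the largest intent-weighted value $p\cdot V(R_t\cup\{d\})$. We write $R_k^\star$ for a $k$-set maximizing $\Phi$.

**Claim** ([11], Theorem 1). *For every modular base metric, $\Phi(R_k)\ge(1-1/e)\,\Phi(R_k^\star)$.*

### 3.3 The Claim Fails at the Default Parameters

**Table 1.** A counterexample with $k=10$, $\beta=0.1$, average relevance and oracle targets. Each intent has ten documents, with relevance 1 to that intent and 0 to the others. The intent columns count the selected documents.

| Ranking | Car ($p=0.4$) | Animal ($p=0.3$) | Guitar ($p=0.3$) | VRisk | $\Phi$ |
|---|---|---|---|---|---|
| VRisker | 10 | 0 | 0 | 1 | **0** |
| Optimal | 4 | 3 | 3 | 0.7 | **0.3** |

In Table 1, every target equals 1. Every intent has probability greater than $\beta$, so VRisk is the largest of the three losses.

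Suppose the current ranking contains only car documents, as it does at the start. After any single addition, the animal intent or the guitar intent still has loss 1. All candidates therefore tie, and the tie-break selects another car document. By induction, VRisker returns ten car documents and $\Phi(R_k)=0$. The second row has $\Phi=0.3$, which refutes the Claim.

## 4 Properties of VRisk

Our proofs use the standard description of CVaR as a worst-case weighted average, together with two of its consequences. Define

$$W=\Big\{w:\ 0\le w_c\le \frac{p_c}{\beta},\ \sum_c w_c=1\Big\},\qquad \theta=1-\frac{1-\beta}{p_{\min}},$$

where $p_{\min}=\min_c p_c$.

**Proposition 1 (Tail Weights).**

*(a) $\rho(x)=\max_{w\in W}w\cdot x$. In particular, $\rho$ is monotone and convex.*

*(b) $\rho(x)\le\max_c x_c$, with equality exactly when the intents attaining the maximum have total probability at least $\beta$.*

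*(c) If $x\ge y$, then*

$$\frac\theta\beta\;p\cdot(x-y)\ \le\ \rho(x)-\rho(y)\ \le\ \frac1\beta\;p\cdot(x-y).\tag{2}$$

Proof in Appendix A.1.

When $\theta>0$, part (c) says that a drop in tail loss is comparable to the corresponding drop in expected loss.

## 5 Optimization of VRisk

The failure in Table 1 is not peculiar to VRisker.

**Proposition 2 (Inapproximability).** *Fix a rational $\beta\in(0,1)$. Deciding whether $\Phi(R_k^\star)>0$ is NP-hard, even for average relevance with binary labels, equiprobable intents and oracle targets. Hence, unless P = NP, no polynomial-time algorithm guarantees a positive fraction of $\Phi(R_k^\star)$.* Proof in Appendix A.2.

An efficient guarantee thus needs a further assumption. We first restrict the risk level, and later the number of intents.

### 5.1 Corrected Guarantee of VRisker

**Theorem 1 (Greedy Guarantee).** *Let the base metric be modular and let $\beta>1-p_{\min}$, so that $0<\theta\le1$. For any targets and any tie-breaking rule,*

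$$\Phi(R_k)\ge(1-e^{-\theta})\,\Phi(R_k^\star).$$

*With oracle targets, $\Phi(R_k)\ge\theta\,\Phi(R_k^\star)$.* Proof in Appendix A.3.

The factor $1-1/e$ therefore holds at $\beta=1$ for all targets, and for $\beta\ge1-p_{\min}/e$ with oracle targets. The next theorem shows that the restriction on $\beta$ cannot be relaxed in general.

**Theorem 2 (Sharpness).** *Fix $\beta$, $k\ge2$ and $m\ge2$. Let $\alpha$ be the infimum of $\Phi(R_k)/\Phi(R_k^\star)$ over instances with $m$ equiprobable intents, average relevance, oracle targets and $\Phi(R_k^\star)>0$. For any tie-breaking rule:*

*(a) If $\beta\le1-1/m$, then $\alpha=0$.*

*(b) If $\beta>1-1/m$ and $m$ divides $k$, then $\theta\le\alpha\le\theta/\beta$.*

Proof in Appendix A.4.

For any $\beta<1$, part (a) applies once $m\ge1/(1-\beta)$. For $k=1$, greedy is optimal by definition. Together with Theorem 1, this shows that **the Claim holds for all instances with parameters $(\beta,k)$ if and only if $\beta=1$ or $k=1$.**

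### 5.2 Guarantee for Every Risk Level

To recover the claimed inequality for small $\beta$, we keep several partial rankings instead of one. Fix $\varepsilon\in(0,1)$ and let $\lambda=1+\varepsilon/k$. The *cell* of a set $S$ consists of its size and the $m$ values $\lfloor\log_\lambda V_c(S)\rfloor$, with the value $-\infty$ when $V_c(S)=0$.

**Algorithm 1.**

1. Store the empty set.
2. Process the documents in turn. For document $d$, consider each set $S$ with $|S|<k$ that was stored before this round. Store $S\cup\{d\}$ if its cell contains no stored set.
3. Return a stored $k$-set with the largest $\Phi$.

Let $\kappa$ be the ratio of the largest to the smallest positive $v_c(d)$. If there is no positive value, every ranking is optimal.

**Theorem 3 (Approximation Scheme).** *For any modular base metric, any targets and any $\beta\in(0,1]$, Algorithm 1 returns a $k$-set $\widehat R$ with*

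$$\Phi(\widehat R)\ge(1-\varepsilon)\,\Phi(R_k^\star).$$

*It tries at most $nk\big(3+\frac{2k}{\varepsilon}\ln(k\kappa)\big)^m$ extensions.* Proof in Appendix A.5.

Taking $\varepsilon=1/3$ gives the factor $2/3>1-1/e$. For fixed $m$ and rational data, the running time is polynomial.

## 6 Discussion and Q&As

**Q: Where does the original proof go wrong?**

**A:** One inequality is used in the wrong direction.

Let $H_\zeta(R)$ be the expression minimized in (1) at $x=\ell(R)$. Let $\zeta_t$ minimize $H_\zeta(R_t)$, and let $O=R_k^\star$. Step 2 of Appendix A.2 in [11] asserts

$$H_{\zeta_t}(R_t)-H_{\zeta_t}(O)\ \ge\ \mathrm{VRisk}(R_t)-\mathrm{VRisk}(O).$$

This requires $H_{\zeta_t}(O)\le\mathrm{VRisk}(O)$, whereas (1) gives the reverse. In Table 1, $\zeta_0=1$ and $H_1(\varnothing)=H_1(O)=1$, so the assertion reads $0\ge0.3$.

**Q: Is $\Phi$ submodular, as stated in Section 5.1 of [11]?**

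**A:** No. In Table 1, $\Phi$ vanishes on the empty set and on every singleton. Submodularity would then force $\Phi\le0$ everywhere.

**Q: Does the guarantee for nDCG survive?**

**A:** No. Theorem 2 of [11] claims a positive factor for nDCG, and Table 1 refutes it too.

The three intents have the same ideal DCG and target 1, and an unserved intent has loss 1. All candidates again tie at every rank, and the tie-break again selects only car documents. Thus $\Phi(R_k)=0$, while any ranking that serves all three intents has $\Phi>0$.

## 7 Limitations

Theorem 1 is weaker than the Claim. It requires $\beta$ close to 1 and says nothing about ambiguous queries at the default $\beta=0.1$. Theorem 3 covers that setting, but its cost is exponential in $m$, and we do not propose it as a fast re-ranker.

Our results concern the worst case. They do not contradict the experiments of [11], where VRisker is close to optimal on three datasets, and they do not affect VRisk as an evaluation metric. All references to [11] are to the arXiv preprint.

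## 8 Conclusion

VRisker has no general $(1-1/e)$ guarantee, because the tail can ignore the intents that a single document helps. When every intent must carry some tail weight, a short greedy argument gives the factor $1-e^{-\theta}$. At other risk levels, the claimed factor can be recovered by keeping several partial rankings, at a cost exponential in the number of intents.

## A Proofs

### A.1 Proof of Proposition 1: Tail Weights

(a) For every $w\in W$ and every $\zeta$,

$$w\cdot x=\zeta+\sum_c w_c(x_c-\zeta)\le\zeta+\frac1\beta\sum_c p_c[x_c-\zeta]_+.$$

To obtain equality, assign weight to the intents in decreasing order of $x_c$, filling each to its cap $p_c/\beta$ until the total reaches 1. This is possible because the caps sum to $1/\beta\ge1$. Let $\zeta$ be the value of $x$ at the last intent to receive weight. Then $w_c=p_c/\beta$ whenever $x_c>\zeta$, and $w_c=0$ whenever $x_c<\zeta$, so equality holds.

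(b) A weighted average $w\cdot x$ is at most $\max_c x_c$, with equality exactly when $w$ is supported on the maximizing intents. Such a $w\in W$ exists exactly when their caps sum to at least 1.

(c) Every $w\in W$ satisfies

$$\frac{p_c}\beta\ \ge\ w_c\ =\ 1-\sum_{c'\ne c}w_{c'}\ \ge\ 1-\frac{1-p_c}{\beta}\ =\ \frac{p_c}{\beta}\Big(1-\frac{1-\beta}{p_c}\Big)\ \ge\ \frac{\theta p_c}{\beta}.$$

Let $w^x$ and $w^y$ attain the maximum in (a) for $x$ and $y$. Then

$$w^y\cdot(x-y)\le\rho(x)-\rho(y)\le w^x\cdot(x-y).$$

Since $x-y\ge0$, the bounds on the weights give (2). ∎

### A.2 Proof of Proposition 2: Inapproximability

We reduce from Set Cover. The input is a family of sets whose union has $N\ge1$ elements, and a budget $k\ge1$ no larger than the number of sets. Put

$$M=N(k+1),\qquad m=\Big\lceil\frac{M-1}{1-\beta}\Big\rceil.$$

Since $M\ge2$ and $0<\beta<1$, we have $m\ge M$ and $M-1\le(1-\beta)m<M$.

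Create $m$ equiprobable intents: $k+1$ for each element, and $m-M$ padding intents. For each set, create $k$ documents relevant exactly to the intents of its elements. For each padding intent, create $k$ documents relevant only to it. The instance has polynomial size, and every oracle target is 1.

Call an intent *served* by $R$ if $V_c(R)>0$. By Proposition 1(b), $\Phi(R)>0$ exactly when the unserved intents have probability less than $\beta$. Equivalently, $R$ serves more than $(1-\beta)m$ intents, that is, at least $M$.

A cover with at most $k$ sets gives a $k$-set of documents serving at least $M$ intents. Conversely, suppose that the sets represented in a $k$-set $R$ miss an element. Then $R$ serves at most $(N-1)(k+1)$ element intents and $k$ padding intents, for a total of at most $M-1$.

Thus $\Phi(R_k^\star)>0$ exactly when such a cover exists. An algorithm with any positive approximation factor would decide this. ∎

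### A.3 Proof of Theorem 1: Greedy Guarantee

Write $O=R_k^\star$, and let $g_t=\Phi(R_{t+1})-\Phi(R_t)\ge0$ be the greedy gain for $0\le t<k$.

**Step 1 (one greedy step).** Adding a document $d\notin R_t$ lowers the loss vector by $\delta(d)=\min\{\ell(R_t),v(d)\}$. The greedy choice and the lower bound in (2) give

$$g_t\ge\frac\theta\beta\;p\cdot\delta(d)\qquad\text{for every }d\notin R_t.\tag{3}$$

**Step 2 (arbitrary targets).** Adding all of $O\setminus R_t$ lowers the loss vector by

$$\min\Big\{\ell(R_t),\sum_{d\in O\setminus R_t}v(d)\Big\}\le\sum_{d\in O\setminus R_t}\delta(d).$$

Monotonicity, the upper bound in (2), and (3) now give, in that order,

$$\Phi(O)-\Phi(R_t)\ \le\ \Phi(R_t\cup O)-\Phi(R_t)\ \le\ \frac1\beta\sum_{d\in O\setminus R_t}p\cdot\delta(d)\ \le\ \frac k\theta\,g_t.$$

Hence $\Phi(O)-\Phi(R_{t+1})\le(1-\theta/k)\big(\Phi(O)-\Phi(R_t)\big)$. Since $\Phi(R_0)=0$,

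$$\Phi(O)-\Phi(R_k)\le(1-\theta/k)^k\,\Phi(O)\le e^{-\theta}\,\Phi(O).$$

**Step 3 (oracle targets).** Here $\ell(R)=T-V(R)$ whenever $|R|\le k$, so $\delta(d)=v(d)$. Let $a_1\ge\dots\ge a_n$ be the values $p\cdot v(d)$ in sorted order. Since $|R_t|=t$, some document outside $R_t$ has value at least $a_{t+1}$. Summing (3) over $t$ and using the upper bound in (2),

$$\Phi(R_k)\ \ge\ \frac\theta\beta\sum_{i=1}^k a_i\ \ge\ \frac\theta\beta\;p\cdot V(O)\ \ge\ \theta\,\Phi(O).\qquad∎$$

### A.4 Proof of Theorem 2: Sharpness

Let $j=\max\{1,\lfloor(1-\beta)m\rfloor\}$, so that $1\le j\le m-1$. Fix $\eta\in(0,1)$ and create two kinds of documents:

- For each set of $j$ intents, create $k$ *specialists* with relevance 1 on that set and 0 elsewhere.
- Create $k$ *decoys* with relevance $\eta$ to every intent.

Every oracle target is 1. After $t<k$ decoys have been selected, all intents have the same loss, and another decoy gains $\eta/k$. In each case below, we show that a specialist gains strictly less. VRisker then selects only decoys under any tie-breaking rule, and $\Phi(R_k)=\eta$.

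**(a)** Here $j=\lfloor(1-\beta)m\rfloor$. A specialist leaves $m-j\ge\beta m$ intents at the current maximum loss. By Proposition 1(b), its gain is zero.

Now take $k$ specialists, two of which belong to different sets of intents. They serve at least $j+1>(1-\beta)m$ intents. By Proposition 1(b), their risk reduction is positive, and it does not depend on $\eta$. Letting $\eta\to0$ gives $\alpha=0$.

**(b)** Here $j=1$, $\theta=1-m(1-\beta)$ and $m\beta>1$. Choose $\eta$ with $\theta/(m\beta)<\eta<1$.

The vector with weight $\theta/(m\beta)$ on an intent $c$ and $1/(m\beta)$ on each other intent lies in $W$. By Proposition 1(a), a specialist for $c$ therefore gains at most $\theta/(m\beta k)<\eta/k$.

Taking $k/m$ specialists for each intent gives $\Phi=1/m$, so $\alpha\le m\eta$. Letting $\eta$ decrease to $\theta/(m\beta)$ gives $\alpha\le\theta/\beta$. Theorem 1 gives $\alpha\ge\theta$. ∎

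### A.5 Proof of Theorem 3: Approximation Scheme

**Step 1 (every set has a representative).** We show by induction on $i$ that, after $i$ rounds, every set $A$ of at most $k$ processed documents has a stored set $S$ with

$$|S|=|A|,\qquad V(S)\ge\lambda^{-|A|}\,V(A).$$

This is clear for $i=0$. Let $d$ be the document processed in round $i$. If $d\notin A$, the earlier representative suffices, since stored sets are never removed.

Otherwise, let $S'$ represent $A\setminus\{d\}$ after round $i-1$. Then $d\notin S'$, and the algorithm tries $S'\cup\{d\}$. Afterwards, the cell of this set contains a stored set $S$. It has size $|A|$ and satisfies

$$V(S)\ge\lambda^{-1}\big(V(S')+v(d)\big)\ge\lambda^{-|A|}\,V(A).$$

**Step 2 (convexity).** Let $S$ represent $O=R_k^\star$. Since $\lambda^{-k}\ge e^{-\varepsilon}\ge1-\varepsilon$,

$$\ell(S)\le[T-(1-\varepsilon)V(O)]_+\le(1-\varepsilon)\,\ell(O)+\varepsilon T.$$

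Because $\rho$ is monotone and convex, $\rho(\ell(S))\le(1-\varepsilon)\rho(\ell(O))+\varepsilon\rho(T)$. Hence $\Phi(\widehat R)\ge\Phi(S)\ge(1-\varepsilon)\Phi(O)$.

**Step 3 (counting cells).** The positive values $V_c(S)$ with $|S|\le k$ lie within a factor $k\kappa$ of one another. Including $-\infty$, each of the $m$ rounded values therefore has at most

$$3+\frac{\ln(k\kappa)}{\ln\lambda}\le3+\frac{2k}{\varepsilon}\ln(k\kappa)$$

possibilities, where we used $\ln(1+z)\ge z/2$ for $0\le z\le1$. Each of the $n$ rounds extends at most one set per cell, over the $k$ sizes $0,\dots,k-1$. This gives the stated bound. ∎
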